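# Decentralized Bandits with Distance-Dependent Privacy: The Optimal Worst-Agent Regret Coefficient over Strongly Connected Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study $N$ anonymous agents on a strongly connected directed graph who face the same $M$ arms. Rewards lie in $[0,1]$, and each arm has one mean but possibly different distributions at different agents. The largest mean is below 1. Zhu, Mulle, Smith and Liu gave a fully decentralized algorithm with asymptotic regret bound $\sum_k\frac{16}{3\Delta_k}\log T$, where $\Delta_k$ is the gap of suboptimal arm $k$. We lower this coefficient to the best possible value while adding a privacy guarantee.

Each agent $j$ chooses positive levels $\varepsilon_j(1)\ge\varepsilon_j(2)\ge\cdots$, eventually constant. Its rewards, indexed by pull number, must be $\varepsilon_j(h)$-differentially private against the coalition of all agents at least $h$ hops away. Our algorithm meets these demands without knowing the graph or the horizon. Every agent has regret at most $c^*\log T+O((\log T)^{11/12}+\log^7N)$, where $c^*$ is the value of an explicit linear program and the hidden constant does not depend on the graph. No consistent algorithm with the same privacy guarantee has a smaller worst-agent coefficient. For every choice of levels, $c^*<\sum_k\frac1{2\Delta_k}$.

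## 1 Introduction

In a multi-armed bandit problem, a learner repeatedly selects an arm and observes a random reward. Its regret measures the loss against always selecting the best arm. Regret must grow logarithmically with the horizon $T$ [3]. The UCB1 algorithm [4] has coefficient at most $\sum_k 8/\Delta_k$, and the optimal coefficient for bounded rewards is known [5].

Agents who face the same arms can share the cost of exploration. Zhu, Mulle, Smith and Liu [1] showed that this needs no global information. Their algorithm `Dec_UCB` has coefficient at most $\sum_k16/(3\Delta_k)$ on strongly connected graphs, and at most $\sum_k12/(|\mathcal N_i|\Delta_k)$ on connected undirected graphs, where $\mathcal N_i$ is the neighborhood of agent $i$. An extended version [2] adds a KL-UCB algorithm for undirected graphs. It withholds raw samples for reasons of privacy, but leaves protection against a determined observer outside its scope.

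Such protection matters in a network, because a message entrusted to a neighbor goes on to influence distant agents. This leads to the following question.

*What is the smallest regret of a fully decentralized network if each agent limits how much the others may learn about its rewards, according to their distance?*

**Contributions:** We determine the coefficient of $\log T$ for the worst agent, on every strongly connected graph and under the assumptions of Section 2.

1. We give an algorithm, `Cap_UCB`, that satisfies any prescribed positive privacy levels. Its coefficient is less than $3/32$ of that in [1, Theorem 1] for all levels, and at most $3/(32N)$ of it when all levels are at least 4. The remainder involves neither the diameter nor the spectrum of the graph (Theorem 1, Corollary 1).
2. We prove a matching lower bound, which also applies to algorithms that know the graph (Theorem 2). The two bounds show that a pull by agent $j$ gives agent $i$ an amount of information equal to an explicit divergence, taken at the privacy level of their distance.
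3. For identical reward distributions, we obtain closed forms in symmetric cases. We also show that the reciprocal dependence on neighborhood size in [1, 2] becomes exact for the worst agent as the information allowed past the neighbors vanishes (Corollaries 2 and 3).

**Related Work:** Without privacy, linear speed-up is known in several models, and we do not claim it as new. Consensus algorithms obtain it using global parameters [6, 7]. A gossip algorithm matches the Lai–Robbins bound in total regret [8], and diameter-free individual bounds appear in [9]. Directed networks with restricted arm access are studied in [10].

Private cooperative algorithms are given in [11–13], under definitions that differ from ours. They do not identify an optimal leading constant. The closest work on privacy is that of Azize et al. [14], who find the optimal constant for one learner with Bernoulli rewards and differentially private actions. See also [15] on joint differential privacy. Our divergence reduces to that of [14] for Bernoulli rewards, and our lower bound adapts their double change of environment to a network with unobserved pulls.

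Several other ingredients are borrowed. Distance-dependent privacy and nested Laplace noise come from Koufogiannis and Pappas [17]. Clipped log-likelihood ratios are used for private testing in [18, 19], and betting statistics for bounded means in [5, 20]. Estimating and following an optimal allocation is the method of [21, 22]. To our knowledge, the exact network coefficient and its attainment by a fully decentralized algorithm are new.

## 2 Problem Formulation

The agents $[N]$, $N\ge2$, are the vertices of a fixed strongly connected directed graph $\mathbb G$. An arc $(j,i)$ means that $i$ hears $j$. The set $\mathcal N_i$ consists of $i$ and the agents it hears, and $d_{j,i}$ is the length of a shortest directed path from $j$ to $i$.

At each time $t=1,2,\ldots$, every agent pulls one arm in $[M]$. It may also broadcast a finite list of real numbers, which arrives at the end of that step. Agents have a common clock and private random numbers. They have no identifiers, do not see each other's pulls, and do not know $\mathbb G$, $N$ or the horizon.

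The $n$th pull of arm $k$ by agent $i$ returns $Y_{i,k}(n)\sim\nu_{i,k}$. These variables are independent and lie in $[0,1]$. We call their collection the *reward table*. As in [1], $\nu_{i,k}$ may depend on $i$, but its mean $\mu_k$ does not. For the analysis, order the arms so that $\mu_1\ge\cdots\ge\mu_M$. We assume $\mu_1<1$, which excludes only a best arm that pays 1 surely.

Let $\Delta_k=\mu_1-\mu_k$ and $\mathcal S=\{k:\Delta_k>0\}$. If $n_{i,k}(T)$ counts the pulls of arm $k$ by agent $i$ up to time $T$, the regret is
$$R_i(T)=\sum_{k\in\mathcal S}\Delta_k\,\mathbf E\,n_{i,k}(T).$$
We suppose $\mathcal S\neq\emptyset$, since otherwise the regret is zero. An algorithm is *consistent* if $R_i(T)=o(T^p)$ for all $i$, all $p>0$ and all reward distributions as above.

Each agent $j$ chooses a *profile* $\varepsilon_j(1)\ge\cdots\ge\varepsilon_j(H_j)$ of levels in $(0,\infty]$. Put $\varepsilon_j(h)=\varepsilon_j(H_j)$ for $h>H_j$, $\varepsilon_j(0)=\infty$, and $\varepsilon_*=\min_j\varepsilon_j(H_j)$. The *$h$-view* of $j$ consists of the pulls, observed rewards, random numbers and received messages of all agents $i$ with $d_{j,i}\ge h$. Write $\mathbf P_y$ for probability when the table is fixed to $y$.

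Following [16, 17], we call an algorithm *private* if
$$\mathbf P_y(E)\le e^{\varepsilon_j(h)}\,\mathbf P_{y'}(E)\tag{1}$$
for all $j$ and $h\ge1$, all tables $y,y'$ that differ in one entry of agent $j$, and all events $E$ determined by the $h$-view of $j$ up to a finite time. An infinite level imposes no constraint, so the problem of [1] is the case $\varepsilon_*=\infty$.

**Remark 1.** Definition (1) protects the $n$th reward that an agent collects from an arm. One could instead index rewards by calendar time. An agent could then hide an entry merely by pulling at secret random times. Our lower bound is not claimed for that convention.

## 3 Algorithm

We first introduce the quantities that the algorithm uses.

**Private divergence:** For $\varepsilon\in(0,\infty]$ and $w,\theta\in[0,1)$, define
$$f_w^\varepsilon(x)=\min\{\log(1-wx),\ \varepsilon+\log(1-w)\},$$
$$K^\varepsilon(\nu,\theta)=\sup_{0\le w<1}\Big\{\int f_w^\varepsilon\,d\nu-\log(1-w\theta)\Big\}.$$
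On $[0,1]$, the function $f_w^\varepsilon$ is non-increasing and non-positive. Its oscillation (maximum minus minimum) is at most $\min\{\varepsilon,-\log(1-w)\}$. The quantity $K^\infty$ is the divergence of [5].

**Optimal allocation:** For $k\in\mathcal S$, let $a_{ij,k}=K^{\varepsilon_j(d_{j,i})}(\nu_{j,k},\mu_1)$, and define
$$c^*=\min_{x\ge0}\ \max_{i\in[N]}\sum_{k\in\mathcal S}\Delta_kx_{i,k}\quad\text{subject to}\quad\sum_{j=1}^Na_{ij,k}\,x_{j,k}\ge1\quad(i\in[N],\ k\in\mathcal S).\tag{2}$$

**Epochs and blocks:** Epoch $r=1,2,\ldots$ has two halves of $\ell_r=7M\lceil e^{r^6}\rceil$ steps each. At its start, agent $i$ holds rates $x_{i,k}\in[0,r]$ and sets
$$b_{i,k}(r)=\lceil r^{9/2}+6r^5x_{i,k}\rceil\le7r^6,\qquad B_{i,k}(r)=\sum_{s\le r}b_{i,k}(s).\tag{3}$$
Its *block* for arm $k$ consists of the rewards $Y_{i,k}(n)$ with $B_{i,k}(r-1)<n\le B_{i,k}(r)$.

**Summaries:** In epoch $r$, each reward $y$ of a block is rounded up to $y^+=\lceil ry\rceil/r$. *Version 0* of the block is the vector of counts of the values $0,1/r,\ldots,1$.

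Let $\mathrm{Lap}(\beta)$ have density $e^{-|z|/\beta}/(2\beta)$, with $\mathrm{Lap}(0)=0$, and put $\beta_h=2/\varepsilon_i(h)$. For $h=1,\ldots,H_i$, *version $h$* is version $h-1$ plus an independent increment in each coordinate. If $\beta_h=\beta_{h-1}$, the increment is zero. Otherwise it is zero with probability $\beta_{h-1}^2/\beta_h^2$ and is drawn from $\mathrm{Lap}(\beta_h)$ with the remaining probability.

A *summary* $\sigma$ is one version $(c_0,\ldots,c_r)$, together with its epoch $r$, block size $b$ and level $\varepsilon=\varepsilon_i(h)$.

**Estimates and evidence:** For a function $g$ on the grid $\{0,1/r,\ldots,1\}$, let $m_g$ be the midpoint of its range. With $W_r=\{0,1/r,\ldots,(r-1)/r\}$, $\eta\in(0,\infty]$ and $\theta\in[0,1]$, define
$$\langle g\rangle_\sigma=m_g+\frac1b\sum_{l=0}^rc_l\big(g(l/r)-m_g\big),\qquad \hat K_\sigma^\eta(\theta)=\max_{w\in W_r}\big\{\langle f_w^\eta\rangle_\sigma-\log(1-w\theta)\big\}.$$
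The *evidence* of $\sigma$ uses its own level $\varepsilon$:
$$Z_\sigma(\theta)=(1-r^{-2})\,b\,\hat K^\varepsilon_\sigma(\theta)-(2r+3)\log r.\tag{4}$$
It is continuous and non-decreasing in $\theta$.

### 3.1 Description of `Cap_UCB`

**Initialization:** Agent $i$ draws a tag uniformly from $[0,1]$, and sets $x_{i,k}=0$ and $U_{i,k}(1)=1$ for all $k$. In epoch $r$ it acts as follows.

1. **Decision Making** (at every time $t$).

   (a) If $n_{i,k}(t-1)<B_{i,k}(r)$ for some $k$, pull the first such arm.

   (b) Otherwise pull an arm maximizing
   $$\min\Big\{U_{i,k}(r),\ \bar Y_{i,k}(n)+\sqrt{2\log t/n}\Big\},\qquad n=n_{i,k}(t-1),$$
   where $\bar Y_{i,k}(n)$ is the mean of the first $n$ rewards. Ties are broken by any fixed rule.

   By (3), all blocks are complete by the end of the first half of the epoch.

2. **Transmission** (in the second half). At the first step, broadcast a *record*. It contains the agent's tag, its profile, the list of tags and distances it learned in the previous epoch, and versions $1,\ldots,H_i$ of each block.

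   When a record of another agent $j$ first arrives, at the $h$th step of this half, store it and note that $d_{j,i}=h$. Rebroadcast it at the next step, after deleting the lowest-numbered version of each block unless that version is the only one left. Ignore later copies, and stop when the epoch ends.

3. **Updating** (at the end of the epoch).

   (a) *Caps.* Let $\mathcal H_{i,k}(s)$ consist of the agent's own version 0 for arm $k$ in epoch $s$, and the lowest-numbered version for arm $k$ in each record it stored in that epoch. With $\inf\emptyset=1$, set
   $$U_{i,k}(r+1)=\inf\Big\{\theta\in[0,1]:\sum_{r^{7/8}\le s\le r}\ \sum_{\sigma\in\mathcal H_{i,k}(s)}Z_\sigma(\theta)\ge(r+2)^6\Big\}.\tag{5}$$

   (b) *Rates.* Use only the **last** version of each block of this epoch, including the agent's own blocks. Let $\hat\mu_k$ be the average of $\langle\mathrm{id}\rangle_\sigma$ over these summaries of arm $k$, where $\mathrm{id}(x)=x$. Let $\hat\theta$ be the projection of $\max_k\hat\mu_k$ onto $[0,1]$, and set
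   $$\hat\Delta_k=\max_l\hat\mu_l-\hat\mu_k,\qquad\hat{\mathcal S}=\{k:\hat\Delta_k>4/r\},\qquad\hat a_{lj,k}=\hat K^{\varepsilon_j(d_{j,l})}_{\sigma(j,k)}(\hat\theta),$$
   where $\sigma(j,k)$ is the last version of agent $j$ for arm $k$.

   Solve (2) for the known agents with these estimates and the extra constraint $x\le r$. Order the agents by tag, take the lexicographically first optimal solution, and adopt one's own coordinates as the new rates. Set $x_{i,k}=0$ for $k\notin\hat{\mathcal S}$. If a distance is missing or the program is infeasible, set all rates to zero.

**Remark 2.** The less noisy versions affect only the caps, and the caps affect no message. The rates do affect messages, but they use only the last versions, which every agent may see. An agent can therefore use all the information it is allowed to receive without leaking it further. Pseudocode is in Appendix A.

### 3.2 Results

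The assumptions of Section 2 apply throughout.

**Theorem 1.** *`Cap_UCB` is private. For every agent $i$ and every $T\ge1$,*
$$R_i(T)\le c^*\log T+C\big((\log T)^{11/12}+\log^7N\big),$$
*where $C$ depends only on $M$, $\mu_1,\ldots,\mu_M$ and $\varepsilon_*$.*

**Theorem 2.** *Every consistent private algorithm, even one designed for the given graph and using identifiers, satisfies*
$$\liminf_{T\to\infty}\frac1{\log T}\sum_{j=1}^Na_{ij,k}\,\mathbf E\,n_{j,k}(T)\ge1\qquad(i\in[N],\ k\in\mathcal S).\tag{6}$$
*Consequently, $\liminf_{T\to\infty}\max_iR_i(T)/\log T\ge c^*$.*

Let $\mathrm{kl}$ be the Bernoulli relative entropy. For $\mu<\theta<1$, define
$$D^\varepsilon(\mu,\theta)=\sup_{0\le z\le\varepsilon,\ z<\infty}\big\{-z\mu-\log(1-\theta+\theta e^{-z})\big\}.$$
This is the divergence of [14]. It equals $\mathrm{kl}(\mu,\theta)$ when $\varepsilon\ge\log\frac{\theta(1-\mu)}{\mu(1-\theta)}$, since that value of $z$ is the unconstrained maximizer (a limit if $\mu=0$).

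**Corollary 1.** *The optimal coefficient satisfies*
$$c^*\le\sum_{k\in\mathcal S}\frac{\Delta_k}{\mathrm{kl}(\mu_k,\mu_1)+(N-1)D^{\varepsilon_*}(\mu_k,\mu_1)}\le\sum_{k\in\mathcal S}\frac1{2\Delta_k+(N-1)\min\{2\Delta_k,\varepsilon_*/2\}}.$$

**Remark 3.** Corollary 1 gives the following comparisons.

- For all profiles, $c^*<\sum_k1/(2\Delta_k)$, against $\sum_k16/(3\Delta_k)$ in [1, Theorem 1]. If $\varepsilon_*\ge4$, then $c^*\le\sum_k1/(2N\Delta_k)$.
- If $\varepsilon_*\ge1/6$, then $c^*<\sum_k12/(N\Delta_k)$. This improves the coefficient of [1, Theorem 2] at every agent, without requiring an undirected graph.
- If $\varepsilon_*\ge\log\frac{\mu_1(1-\mu_k)}{\mu_k(1-\mu_1)}$ for all $k\in\mathcal S$, then $c^*\le\frac1N\sum_k\Delta_k/\mathrm{kl}(\mu_k,\mu_1)$. The undirected KL-UCB bound of [2] has a factor above $3/(2|\mathcal N_i|)$ in place of $1/N$.

In the next two corollaries, all agents have the same distributions $\nu_k$ and the same profile $\varepsilon(\cdot)$. Write $K_k^\varepsilon=K^\varepsilon(\nu_k,\mu_1)$.

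**Corollary 2.** *Suppose that $\mathbb G$ is vertex-transitive, or that $\varepsilon(h)$ is constant for $h\ge1$. Under `Cap_UCB`, every agent $i$ satisfies*
$$\lim_{T\to\infty}\frac{R_i(T)}{\log T}=c^*=\sum_{k\in\mathcal S}\frac{\Delta_k}{\sum_jK_k^{\varepsilon(d_{j,i})}}.$$
*No consistent private algorithm has a smaller coefficient for the average regret. For a constant level $\varepsilon$, the denominator is $K_k^\infty+(N-1)K_k^\varepsilon$.*

**Corollary 3.** *Suppose that $\varepsilon(1)=\infty$ and $\varepsilon(h)=\varepsilon$ for $h\ge2$. Let $n=\min_i|\mathcal N_i|$ and $\rho=\max_{k\in\mathcal S}K^\varepsilon_k/K_k^\infty$, and let $c_1=\sum_{k\in\mathcal S}\Delta_k/K_k^\infty$ be the optimal single-agent coefficient. Then*
$$\frac{c_1}{n+(N-n)\rho}\le c^*\le\frac{c_1}n.$$
*In particular, $c^*\to c_1/n$ as $\varepsilon\to0$.*

**Remark 4.** In epoch $r$, an agent sends at most $N$ records of $O(N+HMr)$ numbers each, where $H=\max_jH_j$. By time $T\ge3$ it has sent $O(N(N+HM)(\log T)^{1/3})$ numbers, whereas `Dec_UCB` sends $2M$ numbers at every step. A single message of ours can be longer than $2M$.

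The schedule was chosen to keep the proofs short, and $C$ is large. We claim no advantage over `Dec_UCB` at small horizons.

## 4 Conclusion

For bounded rewards with common means below 1, program (2) gives the optimal worst-agent regret coefficient on a strongly connected graph under privacy requirement (1). Anonymous agents attain it without global information. Practical schedules, zero privacy levels and graphs that are not strongly connected are not treated here.

## A Pseudocode

**Algorithm 1:** `Cap_UCB` at agent $i$

```
Input: M and the agent's own privacy profile
Draw a tag; set x[k] = 0 and U[k] = 1 for all k
for r = 1, 2, ... do
    compute b[k] and B[k] by (3)
    for each step of epoch r do
        if n[k] < B[k] for some k then pull the first such arm
        else pull an arm maximizing min{U[k], own UCB1 index of k}
        if the second half begins then broadcast own record
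        if in the second half then forward new records as in Step 2
    end
    update U by (5)                      # least noisy versions held
    update x by the estimated program    # last versions only
end
```

## B Analysis and Proofs

Section B.1 establishes properties of the divergence, and B.2 proves privacy. Sections B.3 and B.4 prove Theorems 1 and 2, and B.5 treats the special cases. We use Hoeffding's lemma and inequality [23].

The letter $C$ denotes constants that depend only on $M$, the means and $\varepsilon_*$, and may change between occurrences. Put
$$\kappa=\min_{k\in\mathcal S}\Delta_k\min\{2\Delta_k,\varepsilon_*/2\},\qquad\alpha=\min\{1/2,\varepsilon_*/4\}.$$

### B.1 Properties of the Private Divergence

**Lemma 1.** *Let $\nu$ be a distribution on $[0,1]$ with mean $\mu$, and let $0\le\theta\le\theta'<1$.*

*(a) If $\mu<\theta$, then $K^\varepsilon(\nu,\theta)\ge D^\varepsilon(\mu,\theta)\ge(\theta-\mu)\min\{2(\theta-\mu),\varepsilon/2\}$. The first inequality is an equality for Bernoulli $\nu$.*

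*(b) $K^\varepsilon(\nu,\theta)\le\min\{\varepsilon,-\log(1-\theta)\}$.*

*(c) $0\le K^\varepsilon(\nu,\theta')-K^\varepsilon(\nu,\theta)\le\log\frac{1-\theta}{1-\theta'}$.*

**Proof:** (a) Put $w=1-e^{-z}$. If $z\le\varepsilon$, then $f_w^\varepsilon(x)=\log(1-wx)\ge-zx$ by concavity, with equality at $x=0,1$. This gives the first inequality. For Bernoulli $\nu$ and $z\ge\varepsilon$, the objective defining $K^\varepsilon$ is $(1-\mu)\varepsilon-z-\log(1-\theta+\theta e^{-z})$. It decreases in $z$, so equality holds in that case.

Hoeffding's lemma gives $-\log(1-\theta+\theta e^{-z})\ge z\theta-z^2/8$. Taking $z=\min\{\varepsilon,4(\theta-\mu)\}$ gives the second inequality.

(b) Use $f_w^\varepsilon\le0$ and $f_w^\varepsilon\le\varepsilon+\log(1-w\theta)$.

(c) The ratio $(1-w\theta)/(1-w\theta')$ lies between $1$ and $(1-\theta)/(1-\theta')$. ■

In particular, $\kappa\le a_{ij,k}<\infty$.

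**Proof of Corollary 1:** The choice $x_{j,k}=1/\min_i\sum_la_{il,k}$ is feasible in (2). By Lemma 1(a), $a_{ii,k}\ge\mathrm{kl}(\mu_k,\mu_1)$ and $a_{il,k}\ge D^{\varepsilon_*}(\mu_k,\mu_1)$ for $l\ne i$. This gives the first bound. The second follows from the last inequality of Lemma 1(a). ■

The next lemma constructs the alternative distributions for the lower bound. Its case $\varepsilon=\infty$ is part of the duality in [5]. We use the convention $\infty\cdot0=0$.

**Lemma 2.** *Let $\nu$ have mean $\mu<\theta<1$. There are a function $q:[0,1]\to[0,1]$, with $q\equiv1$ if $\varepsilon=\infty$, and a distribution $\nu''$ on $[0,1]$ with mean $\theta$, such that the following holds. The distribution $\nu'=q\nu+(1-\int q\,d\nu)\delta_1$ satisfies $\nu'\ll\nu''$, the function $\log(d\nu'/d\nu'')$ is $\nu'$-integrable, and*
$$\varepsilon\Big(1-\int q\,d\nu\Big)+\mathrm{KL}(\nu',\nu'')\le K^\varepsilon(\nu,\theta).\tag{7}$$

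**Proof:** Let $X\sim\nu$, $V=1-X$, $v=1-x$ and $\tau=1-\theta$. Substituting $u=w/(1-w)$ gives $K^\varepsilon(\nu,\theta)=\sup_{u\ge0}\psi(u)$, where
$$\psi(u)=\mathbf E\min\{\varepsilon,\log(1+uV)\}-\log(1+u\tau).$$
Note that $\psi'(0+)=\mathbf EV-\tau>0$.

Suppose first that $\varepsilon<\infty$. Then $\psi(u)\to-\infty$ as $u\to\infty$, so $\psi$ has a maximizer $u>0$. Its one-sided derivatives there give
$$\mathbf E\Big[\frac V{1+uV};\,1+uV<e^\varepsilon\Big]\le\frac\tau{1+u\tau}\le\mathbf E\Big[\frac V{1+uV};\,1+uV\le e^\varepsilon\Big].$$
Set $q=1$ where $1+uv<e^\varepsilon$ and $q=0$ where $1+uv>e^\varepsilon$. Choose its value at the remaining point so that
$$\mathbf E\frac{q(X)V}{1+uV}=\frac\tau{1+u\tau}.\tag{8}$$
If $\varepsilon=\infty$ and $\psi'$ vanishes at some $u>0$, then (8) holds with $q\equiv1$.

In both cases define $d\nu''=\frac{1+u\tau}{1+uv}\,d\nu'$. By (8), $\int v\,d\nu''=\tau$, and the total mass of $\nu''$ is $(1+u\tau)-u\tau=1$. Thus $\nu''$ is a distribution with mean $\theta$, and the log-density is bounded. The left side of (7) equals
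$$\mathbf E\big[(1-q(X))\varepsilon+q(X)\log(1+uV)\big]-\log(1+u\tau)=\psi(u),$$
which proves (7).

It remains to consider $\varepsilon=\infty$ with $\psi'>0$ on $(0,\infty)$. Since $u\psi'(u)=(1+u\tau)^{-1}-\mathbf E(1+uV)^{-1}$, we have $\mathbf E\frac{1+u\tau}{1+uV}<1$ for all $u>0$. Fatou's lemma gives $\mathbf E(\tau/V)\le1$. Hence $V>0$ almost surely and $\log V$ is integrable.

Take $q\equiv1$ and $\nu''=(\tau/v)\nu+(1-\mathbf E(\tau/V))\delta_1$. This distribution has mean $\theta$, and $\mathrm{KL}(\nu,\nu'')=\mathbf E\log(V/\tau)$. Finally, $\psi(u)\ge\mathbf E\log V-\log(\tau+1/u)$, and letting $u\to\infty$ proves (7). ■

### B.2 Privacy of `Cap_UCB`

The tags are almost surely distinct. By induction on distance, the record of $j$ first reaches $i$ at step $d_{j,i}$ of the second half, provided $d_{j,i}\le\ell_r$. Its lowest version is then $\min\{d_{j,i},H_j\}$, whose level is $\varepsilon_j(d_{j,i})$. No copy received by $i$ contains a lower-numbered version.

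The following property of the noise is known [17]. We include its proof.

**Lemma 3.** *Version $h$ of a block equals version 0 plus independent $\mathrm{Lap}(\beta_h)$ variables.*

**Proof:** The characteristic function of $\mathrm{Lap}(\beta)$ is $(1+\beta^2t^2)^{-1}$. If $\beta_h>\beta_{h-1}$ and $p=\beta_{h-1}^2/\beta_h^2$, the increment has characteristic function
$$p+\frac{1-p}{1+\beta_h^2t^2}=\frac{1+\beta_{h-1}^2t^2}{1+\beta_h^2t^2}.$$
The claim follows by induction on $h$. ■

**Lemma 4.** *`Cap_UCB` satisfies (1).*

**Proof:** Fix $j$ and $h$ with $\varepsilon_j(h)<\infty$, and put $h'=\min\{h,H_j\}$. Let $V_r$ denote version $h'$ of the $M$ blocks of agent $j$ in epoch $r$. Condition on all tags, all random numbers of the other agents, and the increments that $j$ uses for versions above $h'$. These are independent of the noise in the $V_r$. Fix also the table entries of the other agents.

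We claim that all block boundaries of epoch $r$ are functions of $V_1,\ldots,V_{r-1}$. This holds for $r=1$. If it holds for $r$, then every summary of every other agent in epoch $r$ is determined by those boundaries and the fixed data. The versions of $j$ numbered $h'$ or higher are determined by $V_r$. Step 3(b) uses only last versions and information independent of the rewards, so the claim holds for $r+1$.

Agents at distance at least $h$ from $j$ receive no version of $j$ below $h'$. Their messages, and hence their pulls and observed rewards, are therefore determined by the $V_r$. So the $h$-view up to any finite time is a function of finitely many $V_1,\ldots,V_R$. This function does not depend on the entries of $j$.

By Lemma 3, the joint density of $V_1,\ldots,V_R$ is a product of Laplace densities of scale $2/\varepsilon_j(h)$, centered at the exact counts. At any fixed argument of this density, the block boundaries are the same for the tables $y$ and $y'$. The changed entry lies in at most one block, and it changes the counts of that block by at most 2 in $\ell_1$ norm. The density ratio is thus at most $e^{\varepsilon_j(h)}$. Integrating proves (1). ■

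### B.3 The Upper Bound

Let $\mathcal F_r$ be generated by the tags and by all blocks and noise variables of epochs up to $r$. The boundaries of epoch $r$ are $\mathcal F_{r-1}$-measurable. Given $\mathcal F_{r-1}$, the new blocks are independent and consist of i.i.d. draws from their distributions. An agent may already have observed some of these draws under rule 1(b), but that affects neither the boundaries nor the summaries.

For a summary of epoch $r$ with block $Y_1,\ldots,Y_b$ and noise $\xi_0,\ldots,\xi_r$, we have
$$b\langle g\rangle_\sigma=\sum_{n=1}^bg(Y_n^+)+\sum_{l=0}^r\xi_l\big(g(l/r)-m_g\big).\tag{9}$$

We first show that the cap on an optimal arm is rarely too low.

**Lemma 5.** *For all $i$ and $r\ge1$, $\mathbf P(U_{i,1}(r+1)<\mu_1)\le e^{-(r+2)^6}$.*

**Proof:** Consider a summary $\sigma$ of arm 1 with epoch $s$ and level $\varepsilon$, and condition on $\mathcal F_{s-1}$. Fix $w\in W_s$, and write $f=f_w^\varepsilon$ and $\gamma=s^{-2}$.

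Since $e^{f(Y^+)}\le1-wY$, we have $\mathbf Ee^{f(Y^+)}\le1-w\mu_1$. Independence and Jensen's inequality give
$$\mathbf E\exp\Big((1-\gamma)\Big[\sum_nf(Y_n^+)-b\log(1-w\mu_1)\Big]\Big)\le1.$$
If $\varepsilon<\infty$, then $|f-m_f|\le\varepsilon/2$ on the grid and $\xi_l\sim\mathrm{Lap}(2/\varepsilon)$. Hence
$$\mathbf E\exp\big((1-\gamma)\xi_l(f(l/s)-m_f)\big)\le\frac1{1-(1-\gamma)^2}\le s^2.$$
If $\varepsilon=\infty$, there is no noise and the bound $s^2$ holds trivially.

Bound the maximum over the $s$ points of $W_s$ by a sum. Then (4) and (9) give
$$\mathbf E\big[e^{Z_\sigma(\mu_1)}\mid\mathcal F_{s-1}\big]\le s^{-(2s+3)}\cdot s\cdot(s^2)^{s+1}=1.$$

The set $\mathcal H_{i,1}(s)$ has one summary from each agent in a deterministic set, and these summaries are conditionally independent. By the tower property, the exponential of the double sum in (5) at $\theta=\mu_1$ has expectation at most 1. By monotonicity in $\theta$, the event $U_{i,1}(r+1)<\mu_1$ forces that sum to be at least $(r+2)^6$. Markov's inequality completes the proof. ■

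Call a summary of epoch $r\ge2$ *accurate* if two conditions hold:

- at every grid point, the empirical distribution function of its rounded rewards is within $1/(2r^{3/2})$ of the true distribution function of $Y^+$;
- $|\xi_l|\le b/((r+1)r^{3/2})$ for all $l$.

**Lemma 6.** *A summary $\sigma$ of epoch $r\ge2$ is accurate with probability at least $1-3(r+1)e^{-\alpha r}$. If it is accurate and comes from $\nu_{j,k}$, then for all $\eta\in(0,\infty]$ and $\theta\in[0,1)$,*
$$|\langle\mathrm{id}\rangle_\sigma-\mu_k|\le\frac2r,\qquad\big|\hat K^\eta_\sigma(\theta)-K^\eta(\nu_{j,k},\theta)\big|\le\frac5{r(1-\theta)}.$$

**Proof:** Condition on $\mathcal F_{r-1}$ and recall that $b\ge r^4$. By Hoeffding's inequality, the first condition fails at a given grid point with probability at most $2e^{-r/2}$. By the Laplace tail, the second fails for a given $l$ with probability at most $e^{-\varepsilon_*r/4}$. A union bound proves the first claim.

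Now suppose that $\sigma$ is accurate. Let $g$ be monotone with oscillation at most $\sqrt r$. Apply summation by parts to the first sum in (9), and use $|g-m_g|\le\sqrt r/2$ in the second. This gives
$$|\langle g\rangle_\sigma-\mathbf Eg(Y^+)|\le\frac1{2r}+\frac1{2r}=\frac1r.\tag{10}$$
Taking $g=\mathrm{id}$ proves the bound on the mean, since $0\le Y^+-Y\le1/r$.

Inequality (10) also applies to $f_w^\eta$ for $w\in W_r$, whose oscillation is at most $\log r\le\sqrt r$. Since $f_w^\eta(Y^+)\le f_w^\eta(Y)$, we get $\hat K_\sigma^\eta(\theta)\le K^\eta(\nu_{j,k},\theta)+1/r$.

For the other direction, take any $w\in[0,1)$ and set $w'=\max\{0,(\lfloor rw\rfloor-1)/r\}\in W_r$. Then $0\le w-w'\le2/r$. We claim that
$$f^\eta_{w'}(x^+)\ge f^\eta_w(x)-2/r\qquad(x\in[0,1]).$$
If $w'=0$, the left side is zero and the claim is clear. Otherwise $w'\le w-1/r$, so
$$1-w'x^+\ge1-wx+\frac{x-w'}r\ge1-wx-\frac{1-x}r\ge(1-wx)\Big(1-\frac1r\Big).$$
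The claim follows from $\log(1-1/r)\ge-2/r$ and $\log(1-w')\ge\log(1-w)$.

Also, $\log(1-w'\theta)-\log(1-w\theta)\le2/(r(1-\theta))$. Combining these two bounds with (10) and taking the supremum over $w$ proves the lower bound. ■

The next lemma says that a typical epoch costs little more than the optimal allocation and supplies enough evidence to every agent.

**Lemma 7.** *There is $r_0\le C\log N$ such that for each $r\ge r_0$, with probability at least $1-Ce^{-\alpha r/2}$, every agent $i$ satisfies*
$$\sum_{k\in\mathcal S}\Delta_kb_{i,k}(r)\le6c^*r^5+Cr^{9/2},\tag{11}$$
$$\sum_{\sigma\in\mathcal H_{i,k}(r)}Z_\sigma(\mu_1)\ge6r^5+\frac\kappa2r^{9/2}\qquad(k\in\mathcal S).\tag{12}$$

**Proof:** At most $N+1$ versions of each block are ever used in Step 3: those for distances $0,\ldots,N-1$, and the last one. Let $\mathcal G_r$ be the event that all these versions are accurate for all blocks of epochs $r-1$ and $r$. By Lemma 6, $\mathbf P(\mathcal G_r^c)\le CN^2re^{-\alpha r}$.

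Take $r_0=\lceil C_0\log N\rceil$, with $C_0$ depending only on $M$, the means and $\varepsilon_*$. For $C_0$ large enough, each $r\ge r_0$ satisfies $\mathbf P(\mathcal G_r^c)\le Ce^{-\alpha r/2}$ and $\ell_{r-2}\ge N$, and exceeds the constant thresholds needed below. Work on $\mathcal G_r$.

Since $\ell_{r-2}\ge N$, all records reach all agents in epochs $r-2$, $r-1$ and $r$. The records of epoch $r-1$ contain all distances. At the end of that epoch, all agents therefore solve the same program and select the same solution.

By Lemma 6, $|\hat\Delta_k-\Delta_k|\le4/(r-1)$ and $|\hat\theta-\mu_1|\le2/(r-1)$. For large $r$ this gives $\hat{\mathcal S}=\mathcal S$ and $\hat\theta\le(1+\mu_1)/2$. Lemmas 1(c) and 6 then give $|\hat a_{ij,k}-a_{ij,k}|\le C/r$. Since $a_{ij,k}\ge\kappa$, we obtain
$$|\hat a_{ij,k}/a_{ij,k}-1|\le C/r,\qquad|\hat\Delta_k/\Delta_k-1|\le C/r\qquad(k\in\mathcal S).\tag{13}$$
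These errors are multiplicative, so summing over agents introduces no factor of $N$.

Let $x^*$ solve (2). By Corollary 1, $c^*\le C$, and hence $x^*_{j,k}\le c^*/\Delta_k\le C$. By (13), $x^*/(1-C/r)$ is feasible for the estimated program, including its constraint $x\le r-1$. Comparing objectives and using (13) again, the selected solution $x$ satisfies
$$\max_i\sum_{k\in\mathcal S}\Delta_kx_{i,k}\le c^*+\frac Cr,\qquad\sum_ja_{ij,k}x_{j,k}\ge1-\frac Cr.\tag{14}$$
The first inequality and (3) give (11).

For $k\in\mathcal S$, the summary $\sigma$ of agent $j$ in $\mathcal H_{i,k}(r)$ has level $\varepsilon_j(d_{j,i})$. Lemma 6 gives
$$Z_\sigma(\mu_1)\ge(1-r^{-2})\,b_{j,k}(r)\,(a_{ij,k}-C/r)-(2r+3)\log r.$$
Since $b_{j,k}(r)\ge r^4$ and $a_{ij,k}\ge\kappa$, the right side is at least $(1-C/r)\,b_{j,k}(r)\,a_{ij,k}$. Summing over $j$ and using (3) and (14), the left side of (12) is at least
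$$(1-C/r)\big(\kappa r^{9/2}+6r^5(1-C/r)\big).$$
For large $r$ this is at least $6r^5+\kappa r^{9/2}/2$. ■

We can now bound the regret.

**Proof of Theorem 1:** Privacy is Lemma 4. Fix $i$, and let time $T$ lie in epoch $R$. The epoch lengths give $R\le1+(\log T)^{1/6}$.

*Pulls under rule 1(a).* There are at most $B_{i,k}(R)$ such pulls of arm $k$. Use (11) when it holds. Use $b_{i,k}(r)\le7r^6$ when $r<r_0$ or (11) fails. The expected regret from these pulls is at most
$$\sum_{r\le R}\big(6c^*r^5+Cr^{9/2}\big)+Cr_0^7+C\sum_{r\ge1}r^6e^{-\alpha r/2}.$$
Since $\sum_{r\le R}6r^5\le(R+1)^6$, this is at most $c^*\log T+C((\log T)^{11/12}+\log^7N)$.

*Caps on suboptimal arms.* Suppose that (12) holds in all epochs $s$ with $r^{7/8}\le s\le r$. For large $r$, the double sum in (5) at $\theta=\mu_1$ is then at least
$$r^6-r^{21/4}+\frac\kappa2\Big(\frac r2\Big)^{11/2}>(r+2)^6.$$
By continuity, $U_{i,k}(r+1)<\mu_1$. Lemma 7 and a union bound therefore give an integer $r_1\le Cr_0^{8/7}$ such that
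$$\mathbf P\big(U_{i,k}(r+1)\ge\mu_1\big)\le Ce^{-\alpha r^{7/8}/2}\qquad(r\ge r_1,\ k\in\mathcal S).\tag{15}$$

*Pulls under rule 1(b).* If $k\in\mathcal S$ is pulled under this rule at time $t$ in epoch $r$, one of the following cases occurs.

Case 1: $U_{i,1}(r)<\mu_1$.

Case 2: $\bar Y_{i,1}(n)+\sqrt{2\log t/n}<\mu_1$ for some $n\le t$.

Case 3: $\bar Y_{i,k}(n)-\sqrt{2\log t/n}>\mu_k$ for some $n\le t$.

Case 4: $U_{i,k}(r)\ge\mu_1$ and $n_{i,k}(t-1)\le8\log t/\Delta_k^2$.

Indeed, outside Cases 1 and 2 the index of arm 1 is at least $\mu_1$. Both terms in the index of arm $k$ are then at least $\mu_1$. Outside Case 3, this implies Case 4.

Case 1 cannot occur in the first epoch. By Lemma 5, its expected number of occurrences is at most $\sum_{r\ge1}2\ell_{r+1}e^{-(r+2)^6}\le C$. By Hoeffding's inequality, Cases 2 and 3 contribute at most $\sum_t2t^{-3}\le3$.

The logarithm of the last time in epoch $r$ is at most $Cr^6$. So at most $Cr^6$ pulls of arm $k$ fall under Case 4 up to the end of that epoch. By (15), the expected total for Case 4 is at most
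$$Cr_1^6+C\sum_{r\ge r_1}(r+1)^6e^{-\alpha r^{7/8}/2}\le C\log^7N.$$
Summing over $k\in\mathcal S$ and adding the regret from rule 1(a) completes the proof. ■

### B.4 The Lower Bound

**Proof of Theorem 2:** Fix $i$ and $k\in\mathcal S$. Abbreviate $a_j=a_{ij,k}$, $\eta_j=\varepsilon_j(d_{j,i})$ and $n_j=n_{j,k}(T)$. If (6) fails, there is $\delta\in(0,1/5)$ such that $\sum_ja_j\mathbf En_j\le(1-5\delta)\log T$ along an unbounded sequence of horizons. We consider large $T$ in this sequence.

*Step 1: deterministic bounds on the pulls.* By Markov's inequality, $\sum_ja_jn_j\le(1-4\delta)\log T$ with probability at least $\delta$. Put $\lambda=\delta/(2\sum_ja_j)$, and round each $n_j$ up to a positive multiple of $\lceil\lambda\log T\rceil$. This adds at most $\delta\log T$ to the weighted sum.

Since every $a_j$ is positive, the number of rounded vectors that can occur on this event is bounded independently of $T$. Hence there are a constant $p>0$ and deterministic integers $m_j=m_j(T)=\Theta(\log T)$ with
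$$\sum_ja_jm_j\le(1-3\delta)\log T,\qquad\mathbf P(n_j\le m_j\text{ for all }j)\ge p.\tag{16}$$
By Lemma 1(c), we can fix $\theta\in(\mu_1,1)$, independent of $T$, such that
$$\sum_jm_jK^{\eta_j}(\nu_{j,k},\theta)\le(1-2\delta)\log T.\tag{17}$$

Apply Lemma 2 to $(\nu_{j,k},\theta,\eta_j)$ to obtain $q_j,\nu'_j,\nu''_j$. The *alternative instance* replaces each $\nu_{j,k}$ by $\nu_j''$. It has common means, and arm $k$ is its unique best arm.

Let $E=\{n_i\le m_i\}$ and $g(y)=\mathbf P_y(E)$. For each $j\ne i$, the event $E$ is determined by the $d_{j,i}$-view of $j$.

*Step 2: changing unobserved entries.* Let $A$ be a random table with independent entries. For each $j$, its first $m_j$ entries for arm $k$ have law $\nu_{j,k}$, and its later entries for arm $k$ have law $\nu_j''$. The other arms are unchanged.

Couple $A$ with the original table so that they differ only in these later entries, and use the same random numbers in both runs. The runs agree until some agent $j$ makes pull number $m_j+1$ of arm $k$. By (16), $\mathbf Eg(A)\ge p$. Since $g\le1$, it follows that
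$$\mathbf P\big(g(A)\ge p/2\big)\ge p/2.\tag{18}$$

*Step 3: using privacy.* Obtain $A'$ from $A$ as follows. For each $j$, independently replace each of its first $m_j$ entries $x$ for arm $k$ by 1 with probability $1-q_j(x)$. These entries now have law $\nu_j'$.

Let $J_j$ be the number of replacements for agent $j$. It is zero whenever $\eta_j=\infty$, and in particular for $j=i$. Applying (1) to one replaced entry at a time gives
$$g(A')\ge e^{-\sum_j\eta_jJ_j}g(A).\tag{19}$$

*Step 4: changing the measure.* The log-likelihood ratio of the law of $A'$ to the law of the alternative table, evaluated at $A'$, is
$$\Lambda=\sum_j\sum_{n\le m_j}\log\frac{d\nu_j'}{d\nu''_j}\big(A'_{j,k}(n)\big).$$
By (7), (17) and the weak law of large numbers, $\sum_j\eta_jJ_j+\Lambda\le(1-\delta)\log T$ with probability tending to one. For large $T$, this event and the event in (18) hold together with probability at least $p/4$. By (19),
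$$\mathbf P_{\rm alt}(E)\ge\mathbf E\big[g(A')e^{-\Lambda}\big]\ge\frac{p^2}8\,T^{-1+\delta}.$$

On $E$, agent $i$ makes at least $T-m_i$ pulls of other arms. In the alternative instance each has gap at least $\theta-\mu_1$. Its regret there is thus at least $(\theta-\mu_1)(T-m_i)\mathbf P_{\rm alt}(E)=\Omega(T^\delta)$. This contradicts consistency and proves (6).

Finally, suppose $\max_iR_i(T)/\log T\to c<\infty$ along a sequence. The ratios $\mathbf En_{j,k}(T)/\log T$, $k\in\mathcal S$, are then bounded, so they converge along a subsequence. By (6), their limit is feasible in (2), and its objective value is $c$. Hence $c\ge c^*$. ■

### B.5 Identical Reward Distributions

**Proof of Corollary 2:** Under either hypothesis, all row sums and column sums of the matrix $(a_{ij,k})_{i,j}$ equal $G_k=\sum_jK_k^{\varepsilon(d_{j,i})}$. Thus $x_{j,k}=1/G_k$ is feasible. Conversely, summing the constraints over $i$ gives $\sum_jx_{j,k}\ge N/G_k$. Therefore $c^*=\sum_k\Delta_k/G_k$.

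The same summation in (6) gives $\liminf_T\sum_iR_i(T)/\log T\ge Nc^*$ for every consistent private algorithm. By Theorem 1, `Cap_UCB` is such an algorithm and has $\limsup_TR_i(T)/\log T\le c^*$ for each $i$. Each of its ratios must therefore converge to $c^*$. ■

**Proof of Corollary 3:** The allocation $x_{j,k}=1/(nK_k^\infty)$ is feasible, which gives the upper bound. For the lower bound, take $i$ with $|\mathcal N_i|=n$. Its constraints imply
$$\sum_{j\in\mathcal N_i}x_{j,k}+\rho\sum_{j\notin\mathcal N_i}x_{j,k}\ge\frac1{K_k^\infty}.$$
Multiplying by $\Delta_k$ and summing over $k$ at an optimal $x$ gives $(n+(N-n)\rho)\,c^*\ge c_1$. By Lemma 1(b), $\rho\to0$ as $\varepsilon\to0$. ■
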